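\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\mi}{\mathrm{i}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\db}{\overline{\partial}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
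\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title[Gaussian mixtures and holomorphic chaos]{A Gaussian mixture theorem for holomorphic Wiener chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every homogeneous holomorphic polynomial of degree $p\geq1$ in independent standard complex Gaussians, and more generally every element of the holomorphic Wiener chaos $\HH_{p,0}$, has the law of a complex Gaussian with an independent random variance. For elements of unit variance, it follows that the total variation and Wasserstein distances to the standard complex Gaussian are comparable to the deficit in the first absolute moment, with explicit constants that do not depend on $p$. We also obtain sharp Gaussian comparisons between any two nonzero moment orders greater than $-2$. The representation can fail for elements of $\HH_{p,q}$ with $p,q\geq1$, and for vectors. The proof uses $L^2$ Hodge theory with coefficients in a bundle of infinite rank built from the Gaussian density.
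\end{abstract}

\maketitle

\section{Introduction}

A complex random variable $F$ is called a Gaussian mixture if it has the law of $\sqrt V Z$, where $Z$ is a standard complex Gaussian and $V\geq0$ is independent of $Z$. Gaussian approximation of such a variable is elementary. If $\E\abs F^2=1$, then $\E\abs F^4-2=2\operatorname{Var}V$, so the fourth moment is at least the Gaussian one, and $F$ is nearly Gaussian when the two are close. Multiple Wiener-It\^o integrals behave in the same way, although they are in general not mixtures. For real integrals, this is the Fourth Moment Theorem of Nualart and Peccati~\cite{NP05}, which was later quantified (see~\cite{NP12}) and extended to higher even moments~\cite{AMMP16} and to Markov diffusion generators~\cite{ACP14}. Complex versions are due to Chen and Liu~\cite{CL14} and to Campese~\cite{Cam15}.

Recent work has made the resemblance closer. Chen, Chen and Liu~\cite{CCL26} found the optimal rate of Gaussian approximation, in total variation and other distances, along convergent sequences in a fixed complex chaos $\HH_{p,q}$, with constants depending on $p$ and $q$. Galatan~\cite{Gal26} proved that a real or complex chaos variable of unit variance has an $L^r$ norm below the Gaussian one for $1\leq r<2$ and above it for $r>2$. For a mixture, this would be Jensen's inequality.

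In \cite[Section 3]{Cam15}, Campese draws attention to the holomorphic chaoses $\HH_{p,0}$. Their elements remain eigenfunctions of the Ornstein-Uhlenbeck generator when raised to a power, which never happens for non-constant real eigenfunctions. We ask whether, on these spaces, the resemblance with mixtures comes from an identity in law. Our main result, Theorem~\ref{thm:main}, says that it does: for every $p\geq1$ and every $F\in\HH_{p,0}$, there is a random variance $V$ such that
\begin{equation}\label{eq:intro}
F\overset{d}{=}\sqrt V\,Z .
\end{equation}
Equivalently, if $F\neq0$, the density of $\abs F^2$ is completely monotone. For $\E\abs F^2=1$ we deduce that
\[
\frac12\Big(1-\frac{2}{\sqrt\pi}\E\abs F\Big)\leq d_{TV}(F,Z)\leq 12\Big(1-\frac{2}{\sqrt\pi}\E\abs F\Big)\leq 3\big(\E\abs F^4-2\big),
\]
whatever the order $p$. We also deduce that $\norm F_r/\norm Z_r$ is nondecreasing in $r>-2$, and that each coefficient of the holomorphic multiplicative chaos of~\cite{NPS23}, other than the constant one, is exactly a Gaussian mixture.

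Some cases of~\eqref{eq:intro} are easy. If $F$ is a linear form in some of the variables, one conditions on the others, and if $p=2$, one diagonalizes. For general polynomials, the closest earlier work that we know of comes from mathematical physics. The lowest case of a conjecture of Gaiotto~\cite{Gai25} states, in our language, that the characteristic function of a polynomial $F\in\HH_{p,0}$ is positive. Etingof~\cite{Eti24} proved this when the number of variables is at most $p$, by integrating over complex lines, and the product of Gamma functions in his proof also gives~\eqref{eq:intro} in that range. With more variables, the contributions of the single lines are no longer mixtures. Positivity is only the first of infinitely many sign conditions contained in~\eqref{eq:intro}, which says that the characteristic function is completely monotone in the squared modulus of its argument. For the density, the sign of the first derivative can also be obtained from Guan's concavity theorem for minimal $L^2$ integrals~\cite{Gua18}.

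To reach all derivatives, we write $(-1)^k$ times the $k$-th derivative of the density, for generic polynomials and $k\geq2$, as a positive multiple of the squared norm of a harmonic form. The proof yields the law of $V$, but does not construct $V$ on the original probability space. That such alternating signs should come from Hodge theory was suggested by a conjecture of Schmid and Vilonen~\cite{SV12}, and by the use of Hodge theoretic positivity for Archimedean zeta functions in~\cite{DLY24}. We use no results from these two papers. Our tools are the K\"ahler identities of Deligne (see~\cite{Zuc79,Sim92}), $L^2$ estimates for $\db$, and the classical Eichler-Shimura construction on the disc.

Section~\ref{s:prelim} collects notation and background, and Section~\ref{s:hodge} sets up the Hodge theory that we need. Section~\ref{s:main} contains the mixture theorem, its consequences, and examples which show its limits.

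\section{Preliminaries}\label{s:prelim}

\subsection{Holomorphic chaos}
Let $Z,Z_1,Z_2,\dots$ be independent with density $\pi^{-1}\me^{-\abs z^2}$ with respect to Lebesgue measure, which is denoted by $\lambda$ in every dimension. The complex Hermite polynomials are
\[
H_{p,q}(z)=\sum_{j=0}^{p\wedge q}(-1)^jj!\binom pj\binom qj z^{p-j}\ol z^{\,q-j}.
\]
It\^o's chaos $\HH_{p,q}$ is the closed span in $L^2$ of the products $\prod_jH_{p_j,q_j}(Z_j)$ with $\sum p_j=p$ and $\sum q_j=q$ (see~\cite{Ito52}). Thus $\HH_{p,0}$ is the closure of the set of variables $P(Z_1,\dots,Z_n)$, where $n\geq1$ and $P\in\C[z_1,\dots,z_n]$ is homogeneous of degree $p$. If $p\geq1$ and $F\in\HH_{p,0}$ is nonzero, then $\PP(F=0)=0$. Indeed, its real or imaginary part is a nonzero real multiple integral, and so has a density by \cite[Theorem 2.10.1]{NP12}.

We call a homogeneous polynomial $P$ of degree $p\geq1$ \emph{nondegenerate} if $\nabla P=(\partial_{z_1}P,\dots,\partial_{z_n}P)$ has no zero in $\C^n\setminus\{0\}$. Such polynomials are dense among those of degree $p$, because the resultant of the partial derivatives is a polynomial in the coefficients which does not vanish at $z_1^p+\dots+z_n^p$.

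\subsection{Scale mixtures}
For $a\in\N_0$, let $Z^{(a)}$ have density $(\pi a!)^{-1}\abs w^{2a}\me^{-\abs w^2}$ on $\C$. We write $\MM_a$ for the set of laws of $\sqrt VZ^{(a)}$, where $V\geq0$ is independent of $Z^{(a)}$. The Gaussian mixtures form the class $\MM_0$. A smooth function $\rho$ on $(0,\infty)$ is \emph{completely monotone} if $(-1)^k\rho^{(k)}\geq0$ for all $k\geq0$.

\begin{lemma}\label{lem:mix}
The class $\MM_a$ is closed under weak convergence. It contains every probability measure with a density $\abs w^{2a}\rho(\abs w^2)$, where $\rho$ is completely monotone.
\end{lemma}

\begin{proof}
We have $\PP(V>t)\,\PP(\abs{Z^{(a)}}>1)\leq\PP(V\abs{Z^{(a)}}^2>t)$. Along a convergent sequence in $\MM_a$, the variables $V$ are therefore tight, and any subsequential limit represents the limit law. For the second claim, Bernstein's theorem \cite[XIII.4]{Fel71} gives $\rho(x)=\int\me^{-tx}M(dt)$ for a positive measure $M$ on $[0,\infty)$. Integrability forces $M(\{0\})=0$, and we let $1/V$ have the law $\pi a!\,t^{-a-1}M(dt)$.
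\end{proof}

\subsection{Image densities}
Let $P\neq0$ be homogeneous of degree $p\geq1$ on $\C^n$. On $\{P\neq0\}$ we put $\xi_c=z_c/(pP)$, so that $\sum_c\xi_c\,\partial_{z_c}P=1$ by Euler's identity. Let $\mathcal S$ be the space of products of $\me^{-\abs z^2}$ with a polynomial in $z$, $\ol z$, $1/P$ and $1/\ol P$. It is stable under
\[
A\Phi=\sum_{c=1}^n\partial_{z_c}(\xi_c\Phi)\qquad\text{and}\qquad \ol A\Phi=\sum_{c=1}^n\partial_{\ol z_c}(\ol\xi_c\Phi).
\]

\begin{lemma}\label{lem:push}
For $\Phi\in\mathcal S$, the image of $\Phi\,d\lambda$ under $P$ has a smooth density $P_*\Phi$ on $\C\setminus\{0\}$. Moreover, $P_*A\Phi=\partial_wP_*\Phi$ and $P_*\ol A\Phi=\partial_{\ol w}P_*\Phi$.
\end{lemma}

\begin{proof}
The image is a locally finite complex measure on $\C\setminus\{0\}$. If $\varphi\in C_c^\infty(\C\setminus\{0\})$, then $\varphi(P)\xi_c\Phi$ is a Schwartz function, and integration by parts gives $\int\varphi(P)A\Phi\,d\lambda=-\int(\partial_w\varphi)(P)\Phi\,d\lambda$. The same holds for $\ol A$. This proves the two identities for distributions. All derivatives of the image are therefore locally finite measures, so the image is smooth by Sobolev embedding.
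\end{proof}

\subsection{The $\db$-equation}
On a K\"ahler manifold $(X,\omega)$ of dimension $n$ we use the volume form $d\mathrm{vol}=\omega^n/n!$, and $(1,0)$-forms $\phi_1,\dots,\phi_n$ are orthonormal if $\omega=\mi\sum\phi_c\wedge\ol\phi_c$. We need the following theorem of H\"ormander and Andreotti-Vesentini (see \cite[Chapter VIII, \S4 and \S6]{Dem12}).

\begin{theorem}\label{thm:horm}
Let $(X,\omega)$ be complete, let $\psi$ be a smooth real function with $\mi\partial\db\psi\geq\omega$, and let $s\geq1$. Then every $\db$-closed $(n,s)$-form in $L^2(\me^{-\psi}d\mathrm{vol})$ equals $\db u$ for some $(n,s-1)$-form $u$ in $L^2(\me^{-\psi}d\mathrm{vol})$.
\end{theorem}

\section{Hodge bundles}\label{s:hodge}

The objects of this section are polarized complex variations of Hodge structure, except that infinitely many graded pieces are allowed.

\begin{definition}
A \emph{Hodge bundle} on a complex manifold is an algebraic orthogonal sum $E=\bigoplus_{j\geq0}E_j$ of smooth Hermitian vector bundles of finite rank, with a flat connection $D$ such that
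\begin{enumerate}[(i)]
\item in local coordinates, $D_{z_c}$ maps sections of $E_j$ to sections of $E_j\oplus E_{j+1}$, and $D_{\ol z_c}$ maps them to sections of $E_j\oplus E_{j-1}$;
\item the Hermitian form $Q=\sum_j(-1)^j\langle\cdot,\cdot\rangle_{E_j}$ is parallel, that is,
\[
\partial_{z_c}Q(u,v)=Q(D_{z_c}u,v)+Q(u,D_{\ol z_c}v).
\]
\end{enumerate}
\end{definition}

Holomorphic pullbacks of Hodge bundles are Hodge bundles, and so are tensor products, graded by total degree.

\begin{example}\label{ex:toda}
On a planar domain, let each $E_j$ be spanned by one section $f_j$. Put $b_j=\abs{f_j}^2/\abs{f_{j-1}}^2$, $b_0=0$, and
\[
D_zf_j=f_{j+1}+(\partial_z\log\abs{f_j}^2)f_j,\qquad D_{\ol z}f_j=b_jf_{j-1}.
\]
If the sum stops at $j=m$, we set $f_{m+1}=0$ and $b_{m+1}=0$. Conditions (i) and (ii) are immediate, and
\[
(D_{\ol z}D_z-D_zD_{\ol z})f_j=\big(\partial_z\partial_{\ol z}\log\abs{f_j}^2+b_{j+1}-b_j\big)f_j .
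\]
The right hand side vanishes in the following two cases.
\begin{enumerate}[(a)]
\item On $\C$, take $\abs{f_j}^2=j!\,\me^{-\abs z^2}$ for all $j\geq0$, so that $b_j=j$. The tensor product of $n$ copies, one for each coordinate, is a Hodge bundle $\mathcal G$ on $\C^n$. It has an orthogonal frame $(g_\mu)_{\mu\in\N_0^n}$ with $g_\mu\in\mathcal G_{\abs\mu}$ and $\abs{g_\mu}^2=\mu!\,\me^{-\abs z^2}$.
\item On the unit disc $\D$, with coordinate $w$ and $\delta=1-\abs w^2$, take
\[
\abs{f_j}^2=\frac{j!\,m!}{(m-j)!}\,\delta^{m-2j},\qquad 0\leq j\leq m .
\]
Here $b_j=j(m-j+1)\delta^{-2}$ and $\partial_w\partial_{\ol w}\log\delta=-\delta^{-2}$. We denote this Hodge bundle by $\mathcal W^m$ and its frame by $e_0,\dots,e_m$.
\end{enumerate}
\end{example}

Now let $E$ be a Hodge bundle on a K\"ahler manifold $(X,\omega)$ of dimension $n$. By (i), we can write $D=\nabla'+\db+\theta+\theta^\dagger$. Here $\nabla'$ and $\db$ preserve each $E_j$ and have types $(1,0)$ and $(0,1)$, while $\theta$ is a $(1,0)$-form which raises $j$ by one and $\theta^\dagger$ is a $(0,1)$-form which lowers $j$ by one. By (ii), the connection $\nabla'+\db$ is unitary and $\theta^\dagger$ is the conjugate transpose of $\theta$. On $E$-valued forms, we put
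\[
D''=\db+\theta\qquad\text{and}\qquad D'=\nabla'+\theta^\dagger .
\]
A form of type $(r,s)$ with values in $E_j$ is said to have \emph{level} $j+n-r$. The forms of a given degree and level are the sections of a bundle of finite rank. As $D''$ preserves the level and $D'$ lowers it by one, flatness gives
\begin{equation}\label{eq:flat}
(D'')^2=(D')^2=D'D''+D''D'=0 .
\end{equation}
In particular $\db^2=\theta^2=\db\theta+\theta\db=0$, so that each $E_j$ is a holomorphic bundle. Let $\Lambda$ be the adjoint of $\omega\wedge\cdot$, all adjoints being taken for the positive metrics. The K\"ahler identities (see \cite[\S2]{Zuc79} and \cite[\S1--2]{Sim92}) read
\begin{equation}\label{eq:kahler}
(D'')^*=-\mi[\Lambda,D'],\qquad (D')^*=\mi[\Lambda,D''].
\end{equation}
The infinite rank plays no role here. The first order parts of~\eqref{eq:kahler} are the usual identities for the Hermitian holomorphic bundles $E_j$, and the parts involving $\theta$ and $\theta^\dagger$ are pointwise identities between two neighbouring summands. It follows algebraically from~\eqref{eq:flat} and~\eqref{eq:kahler} that
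\[
\Delta:=DD^*+D^*D=2\big(D''(D'')^*+(D'')^*D''\big)=2\big(D'(D')^*+(D')^*D'\big)
\]
and that $\Delta$ commutes with $\omega\wedge\cdot$. In particular, $\Delta$ preserves degree and level. We denote by $\KK^{d,\ell}$ the closed space of $L^2$ forms $\eta$ of degree $d$ and level $\ell$ with $\Delta\eta=0$ in the sense of distributions. By ellipticity, these forms are smooth.

\begin{lemma}\label{lem:gaffney}
Let $X$ be complete and $\eta\in\KK^{d,\ell}$. Then $\eta$ is annihilated by $D'$, $D''$ and their adjoints. If $\eta=D''\beta$ in the sense of distributions for an $L^2$ form $\beta$ of level $\ell$, then $\eta=0$.
\end{lemma}

\begin{proof}
This is Gaffney's cutoff argument. Choose smooth compactly supported functions $0\leq\chi_N\uparrow1$ with $\norm{d\chi_N}_\infty\to0$, and put $y_N^2=\norm{\chi_ND''\eta}^2+\norm{\chi_N(D'')^*\eta}^2$. Integrating by parts in $\langle\Delta\eta,\chi_N^2\eta\rangle=0$ gives $y_N^2\leq C\norm{d\chi_N}_\infty\norm\eta\, y_N$. Hence $D''\eta=(D'')^*\eta=0$, and the same argument applies to $D'$. If $\eta=D''\beta$, then
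\[
\langle\eta,\chi_N\eta\rangle=\langle\beta,(D'')^*(\chi_N\eta)\rangle=O\big(\norm{d\chi_N}_\infty\norm\beta\,\norm\eta\big)\to0.\qedhere
\]
\end{proof}

We extend $Q$ to forms by $Q(\phi\otimes u,\phi'\otimes v)=Q(u,v)\,\phi\wedge\ol{\phi'}$. Then
\begin{equation}\label{eq:leibniz}
dQ(\alpha,\beta)=Q(D\alpha,\beta)+(-1)^{\deg\alpha}Q(\alpha,D\beta).
\end{equation}
For $L^2$ forms of degree $n$ we put $I(\alpha,\beta)=\mi^{n^2}\int_XQ(\alpha,\beta)$. This form is Hermitian and satisfies $\abs{I(\alpha,\beta)}\leq\norm\alpha\,\norm\beta$. The next result is the version of the Hodge-Riemann relations that we will use.

\begin{proposition}\label{prop:HR}
Let $X$ be complete, and let $\alpha$ be a smooth $L^2$ form of degree $n$ with $D\alpha=0$, all of whose components have level at most $k$. Let $\eta_\ell$ be its orthogonal projection onto $\KK^{n,\ell}$. If $\eta_\ell=0$ for $\ell<k$ and $\KK^{n+2,k-1}=\{0\}$, then
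\[
I(\alpha,\alpha)=(-1)^k\norm{\eta_k}^2 .
\]
\end{proposition}

\begin{proof}
Call a form a test form if it is smooth, compactly supported and has finitely many nonzero components. In the Hilbert sum over all levels of the spaces of $L^2$ forms of degree $n$, let $\mathcal B$ be the closure of the set of forms $D\phi$ with $\phi$ a test form. Write $\alpha=\eta+\gamma$ with $\gamma\in\mathcal B$ and $\eta\perp\mathcal B$.

Both $\alpha$ and $\gamma$ are orthogonal to $D^*\phi$ for all test forms $\phi$. Hence $\langle\eta,\Delta\phi\rangle=0$ for all test forms, and the component of $\eta$ of level $\ell$ belongs to $\KK^{n,\ell}$. By Lemma~\ref{lem:gaffney}, $\KK^{n,\ell}\perp\mathcal B$, so this component is $\eta_\ell$. It vanishes for $\ell<k$ by assumption, and for $\ell>k$ because $\alpha$ has no component of that level. Thus $\eta=\eta_k$. As $\alpha$ and $\eta$ are closed, \eqref{eq:leibniz} and Stokes' theorem show that both are $I$-orthogonal to $\mathcal B$. Therefore $I(\alpha,\alpha)=I(\eta,\eta)$.

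The form $\omega\wedge\eta$ lies in $\KK^{n+2,k-1}$, so it vanishes and $\eta$ is primitive. Forms of different types are $I$-orthogonal, and a primitive scalar form $\phi$ of type $(n-s,s)$ satisfies $\mi^{n^2}\phi\wedge\ol\phi=(-1)^s\abs\phi^2d\mathrm{vol}$ (see \cite[Proposition 6.29]{Voi02}). The component of $\eta$ of type $(n-s,s)$ takes values in $E_{k-s}$, where $Q$ has the sign $(-1)^{k-s}$. Every component thus contributes with the sign $(-1)^k$.
\end{proof}

\section{Gaussian mixtures and Gaussian approximation on holomorphic chaos}\label{s:main}

We can now state the main result. Its second part shows that the representation persists under holomorphic changes of measure.

\begin{theorem}\label{thm:main}
Let $p\geq1$ and let $F\in\HH_{p,0}$ be nonzero.
\begin{enumerate}[(i)]
\item There is a random variable $V>0$, independent of $Z$ and unique in law, such that $F\overset d=\sqrt VZ$.
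\item Let $q\geq0$ and $G\in\HH_{q,0}$ with $\E\abs G^2=1$. Then the law of $F$ under the probability measure $\abs G^2d\PP$ belongs to $\MM_a$, where $a=\lfloor q/p\rfloor$. In particular, it is a Gaussian mixture if $q<p$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the characteristic function of $F$ is
\begin{equation}\label{eq:cf}
\E\,\me^{\mi\operatorname{Re}(\ol\zeta F)}=\E\,\me^{-V\abs\zeta^2/4},\qquad\zeta\in\C .
\end{equation}
Its positivity, for polynomial $F$, is the statement of \cite[Conjecture 1.2]{Eti24}. We make no claim about the full conjecture of Gaiotto. Note also that $\operatorname{Re}F$ is a real Gaussian mixture in the sense of~\cite{ENT18}.
\end{remark}

The work lies in the case of a nondegenerate homogeneous polynomial $P$ of degree $p$ on $\C^n$. We fix such a $P$ and an integer $m\geq1$. Equip $\C^n\times\D$ with the complete K\"ahler form
\[
\omega=\mi\partial\db(\abs z^2-\log\delta)=\mi\sum_{c=1}^ndz_c\wedge d\ol z_c+\mi\,\delta^{-2}dw\wedge d\ol w,
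\]
and let
\[
X=\{(z,w)\in\C^n\times\D\colon w=P(z)\}.
\]
This is a closed complex submanifold, hence a complete K\"ahler manifold. We identify it with the domain $\{\abs P<1\}\subset\C^n$, which is star-shaped around the origin. Let $E$ be the restriction of $\mathcal G\otimes\mathcal W^m$ to $X$. Its frame $g_\mu\otimes e_i$ is holomorphic, and
\begin{equation}\label{eq:theta}
\theta(g_\mu\otimes e_i)=\sum_{c=1}^ndz_c\otimes g_{\mu+1_c}\otimes e_i+dw\otimes g_\mu\otimes e_{i+1},
\end{equation}
where $1_c$ is the $c$-th unit multi-index.

By homogeneity, the maps $r_\tau(z,w)=(\me^{\mi\tau}z,\me^{\mi p\tau}w)$, for real $\tau$, are isometries of $X$. They act on $E$-valued forms by
\[
U_\tau(\phi\otimes g_\mu\otimes e_i)=\me^{-\mi\tau(\abs\mu+pi)}\,r_\tau^*\phi\otimes g_\mu\otimes e_i .
\]
The operators $U_\tau$ are unitary, preserve degree and level, and commute with $D$ by the formulas of Example~\ref{ex:toda}. They therefore commute with the projections onto the spaces $\KK^{d,\ell}$. We say that $\eta$ has \emph{weight} $b$ if $U_\tau\eta=\me^{\mi b\tau}\eta$ for all $\tau$.

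\begin{lemma}\label{lem:vanish}
Let $0\leq\ell\leq m$. Then $\KK^{n+2,\ell}=\{0\}$, and $\KK^{n,\ell}$ contains no nonzero form of weight less than $n-\ell p$.
\end{lemma}

\begin{proof}
All $E$-valued forms in this proof have level $\ell$, so that only the bundles $E_j$ with $j\leq\ell\leq m$ occur. The symbol $\asymp$ means equality up to factors which are bounded above and below on $X$. We will reduce the operator $D''$ to the operator $\db$ on scalar forms.

\emph{Step 1: the geometry of $X$.} Let $T$ be the restriction to $X$ of the holomorphic tangent bundle of $\C^n\times\D$, let $T_X\subset T$ be the tangent bundle of $X$, and let $\Pi\colon T\to T_X$ be the orthogonal projection. The bundle $T_X$ is the kernel of the holomorphic linear form $\sigma=dw-dP$ on $T$. In the orthonormal frame $(\partial_{z_1},\dots,\partial_{z_n},\delta\partial_w)$, this form is the row vector $\mathbf s=(-\nabla P,\delta)$. Nondegeneracy gives $\abs{\nabla P}\asymp\abs z^{p-1}$, and $\delta$ is close to one near the origin. Hence
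\begin{equation}\label{eq:sigma}
\abs\sigma^2=\abs{\nabla P}^2+\delta^2\asymp1+\abs{\nabla P}^2\asymp(1+\abs z)^{2p-2}.
\end{equation}
Since $\abs{dz_c}\leq1$ and $\abs{dw}\leq\delta$ on $X$, the ratio $\abs{d\mathbf s}/\abs{\mathbf s}$ is bounded. The matrix $1-\mathbf s^*\mathbf s/\abs{\mathbf s}^2$ of $\Pi$ thus has a bounded differential. As $\db(\delta\partial_w)=\db\log\delta\otimes\delta\partial_w$ is bounded as well, we conclude that $\db\Pi$ is bounded.

For $j\leq m$, the map $g_\mu\otimes e_i\mapsto\partial_z^\mu\partial_w^i$ identifies $E_j$ holomorphically with the symmetric power $\Sym^jT$, and
\begin{equation}\label{eq:metric}
\abs{\,\cdot\,}_{E_j}^2\asymp\me^{-\abs z^2}\delta^m\,\abs{\,\cdot\,}^2_{\Sym^jT}.
\end{equation}
By~\eqref{eq:theta}, $\theta(t)$ is multiplication by $t$ for $t\in T_X$. The bundle $E_{\ell+1}$ is never reached, because the forms with values in $E_\ell$ have type $(n,s)$ and are annihilated by $\theta$.

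\emph{Step 2: a homotopy for $\theta$.} Writing $\iota$ for the interior product, define
\[
\kappa(\phi\otimes t_1\cdots t_j)=\sum_{i=1}^j\iota_{\Pi t_i}\phi\otimes\prod_{i'\neq i}t_{i'},\qquad t_1,\dots,t_j\in T,
\]
and $B=\theta\kappa+\kappa\theta$. At a point of $X$, choose a basis $y_1,\dots,y_n$ of $T_X$ with dual basis $\phi_1,\dots,\phi_n$, and a unit vector $\nu\perp T_X$. On the polynomial ring $\Sym T=\C[y_1,\dots,y_n,\nu]$ we have
\[
\theta=\sum_c(\phi_c\wedge\cdot)\otimes y_c,\qquad\kappa=\sum_c\iota_{y_c}\otimes\frac{\partial}{\partial y_c}.
\]
It follows that $B$ acts as multiplication by $i+n-r$ on forms of type $(r,s)$ which are homogeneous of degree $i$ in $y$. So $B$ is diagonalizable with eigenvalues in $\{0,\dots,\ell\}$, and its kernel consists of the forms $\phi\otimes\nu^\ell$ with $\phi$ of type $(n,\cdot)$. Let $\Pi_0$ be the spectral projection onto this kernel. Let $B^+$ be zero on the kernel and the inverse of $B$ on the other eigenspaces. Both maps are polynomials in $B$ with constant coefficients. As $B$ commutes with $\theta$, the map $S=\kappa B^+$ satisfies $\theta S+S\theta=1-\Pi_0$.

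Call a bundle map \emph{tame} if it is bounded and its graded commutator with $\db$ is a bounded bundle map. Sums and products of tame maps are tame. The map $\theta$ is bounded and anticommutes with $\db$. The map $\kappa$ is obtained linearly from $\Pi$ by holomorphic tensor operations, so $\db\kappa+\kappa\db$ is a bundle map of norm $O(\abs{\db\Pi})$. By Step~1, $\theta$ and $\kappa$ are tame, and then so are $\Pi_0$ and $S$. Consequently,
\begin{equation}\label{eq:homotopy}
D''S+SD''=1-\Pi_0-C,
\end{equation}
where $C=-(\db S+S\db)$ is a bounded bundle map of bidegree $(-1,1)$.

Suppose that $\gamma$ is an $L^2$ form with $D''\gamma=0$ and $\Pi_0\gamma=0$. By~\eqref{eq:homotopy}, $\gamma=D''S\gamma+C\gamma$. The form $C\gamma$ is again in $L^2$ and $D''$-closed, and $\Pi_0C\gamma=0$ because $C\gamma$ has no component of type $(n,\cdot)$. Iterating and using $C^{n+1}=0$, we obtain
\begin{equation}\label{eq:exact}
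\gamma=D''\Big(S\sum_{i=0}^nC^i\gamma\Big),
\end{equation}
and the form in brackets is in $L^2$.

\emph{Step 3: reduction to scalar forms.} For $\phi$ of type $(n,\cdot)$ put
\[
J(\phi\otimes t_1\cdots t_\ell)=\sigma(t_1)\cdots\sigma(t_\ell)\,\phi,
\]
and let $J$ vanish on the other types. Since $\sigma$ is holomorphic and vanishes on $T_X$, we have $JD''=\db J$ and $J=J\Pi_0$. Moreover, $J$ maps the range of $\Pi_0$ bijectively onto the scalar forms of type $(n,\cdot)$. From $\abs{\sigma(\nu)}=\abs\sigma$, \eqref{eq:sigma} and~\eqref{eq:metric} we get
\begin{equation}\label{eq:psi}
\abs{\Pi_0\eta}^2\asymp\abs{J\eta}^2\me^{-\psi},\qquad\psi=\abs z^2-m\log\delta+\ell\log(1+\abs{\nabla P}^2).
\end{equation}
The last term of $\psi$ is plurisubharmonic and $m\geq1$, so $\mi\partial\db\psi\geq\omega$.

Let $\eta\in\KK^{n+2,\ell}$. Then $J\eta$ is a $\db$-closed $(n,2)$-form in $L^2(\me^{-\psi}d\mathrm{vol})$, and Theorem~\ref{thm:horm} gives $J\eta=\db u$ with $u\in L^2(\me^{-\psi}d\mathrm{vol})$. Let $\beta$ be the form with $\Pi_0\beta=\beta$ and $J\beta=u$. It is in $L^2$ by~\eqref{eq:psi}. From $J\db\beta=J\eta$ we get $\Pi_0\db\beta=\Pi_0\eta$. Hence
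\[
D''\beta=\db\beta=\Pi_0\eta+[\db,\Pi_0]\beta
\]
is in $L^2$, and~\eqref{eq:exact} applies to $\gamma=\eta-D''\beta$. So $\eta$ is the image of an $L^2$ form under $D''$, and $\eta=0$ by Lemma~\ref{lem:gaffney}.

Finally, let $\eta\in\KK^{n,\ell}$ have weight $b<n-\ell p$, and write $dz=dz_1\wedge\dots\wedge dz_n$. Then $J\eta=u\,dz$ with $u$ holomorphic on $\{\abs P<1\}$. The formula $J(\phi\otimes g_\mu\otimes e_i)=(-\nabla P)^\mu\phi$, valid for $\abs\mu+i=\ell$, shows that $JU_\tau=\me^{-\mi\ell p\tau}r_\tau^*J$. Therefore
\[
u(\me^{\mi\tau}z)=\me^{\mi(b+\ell p-n)\tau}u(z).
\]
As $b+\ell p-n<0$, the Taylor series of $u$ at the origin vanishes, and so $u=0$. Thus $\Pi_0\eta=0$, and $\eta=0$ by~\eqref{eq:exact} and Lemma~\ref{lem:gaffney}.
\end{proof}

Now let $R$ be a homogeneous polynomial of degree $q\geq0$ on $\C^n$, and put $a=\lfloor q/p\rfloor$ and $h=R/P^a$. The function $\abs h^2\me^{-\abs z^2}$ belongs to $\mathcal S$ and is invariant under $z\mapsto\me^{\mi\tau}z$. By Lemma~\ref{lem:push}, there is a smooth $\rho\geq0$ on $(0,\infty)$ with
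\begin{equation}\label{eq:rho}
f(w):=P_*\big(\abs h^2\me^{-\abs z^2}\big)(w)=\rho(\abs w^2).
\end{equation}

\begin{proposition}\label{prop:key}
There is a form $\eta\in\KK^{n,m+1}$ such that
\[
(-1)^{m+1}\rho^{(m+1)}(1)=\frac{\norm\eta^2}{2^n\pi\,m!}.
\]
\end{proposition}

\begin{proof}
We construct a closed form $\alpha$ and compute $I(\alpha,\alpha)$ in two ways.

\emph{Step 1: the form $\alpha$.} Define sections of $\mathcal G$ on $\{P\neq0\}$ and of $\mathcal W^m$ on $\D$ by
\[
u_0=hg_0,\qquad u_{j+1}=\sum_{c=1}^nD_{z_c}(\xi_cu_j),\qquad v_j=D_w^je_0 .
\]
Both $u_j$ and $v_j$ take values in the summands of index at most $j$. The coefficients of $u_j$ in the frame $(g_\mu)$ are polynomials in $z$, $\ol z$ and $1/P$. By flatness, $D_{\ol z_c}u_j=0$ and $D_{\ol w}v_j=0$. As $Q$ is parallel, it follows that
\begin{equation}\label{eq:gram}
Q(u_i,u_j)=A^i\ol A^{\,j}\big(\abs h^2\me^{-\abs z^2}\big),\qquad Q(v_i,v_j)=\partial_w^i\partial_{\ol w}^j\delta^m .
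\end{equation}
The sections $v_0,\dots,v_m$ form a frame and $\partial_w^{m+1}\delta^m=0$, so $v_{m+1}=0$.

Let $\Omega$ be the interior product of $dz$ with $\sum_c\xi_c\partial_{z_c}$. On $X\cap\{w\neq0\}$ we have $dw\wedge\Omega=dz$ and
\begin{equation}\label{eq:rec}
D(\Omega\otimes u_j)=dz\otimes u_{j+1},\qquad Dv_j=dw\otimes v_{j+1}.
\end{equation}
Hence, by telescoping, the form
\[
\beta=\sum_{j=0}^m(-1)^j\,\Omega\otimes u_{m-j}\otimes v_j\qquad\text{satisfies}\qquad D\beta=dz\otimes u_{m+1}\otimes e_0 .
\]
Choose a smooth real function $\chi$ of $\abs w$ which equals $0$ for $\abs w\leq1/4$ and $1$ for $\abs w\geq1/2$, and put
\[
\alpha=D(\chi\beta)=d\chi\wedge\beta+\chi\,dz\otimes u_{m+1}\otimes e_0 .
\]
This is a smooth closed form of degree $n$ on $X$.

\emph{Step 2: the sign of $I(\alpha,\alpha)$.} The part of $\alpha$ of type $(n,0)$ takes values in $E_0\oplus\dots\oplus E_{m+1}$. The remaining part has type $(n-1,1)$ and takes values in $E_0\oplus\dots\oplus E_m$. So all levels are at most $m+1$.

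The form $\alpha$ is in $L^2$. Indeed, on the support of $d\chi$, both $\delta$ and $\abs P$ are bounded below, and $\omega$ lies between the Euclidean form of $\C^n$ and a polynomial multiple of it. The first term of $\alpha$ is thus square integrable because of the Gaussian factor in $\abs{g_\mu}^2$. For the second term, we use in addition that $\abs{dz}^2d\mathrm{vol}=2^nd\lambda$ and $\abs{e_0}\leq1$.

The forms $dz$, $dw$, $\Omega$, $u_0$ and $v_0$ have weights $n$, $p$, $n-p$, $q-ap$ and $0$. By~\eqref{eq:rec}, $u_j$ has weight $q-ap-jp$ and $v_j$ has weight $-jp$. Since $q-ap<p$, the weight of $\alpha$ is
\[
n-p+(q-ap)-mp<n-mp .
\]
By Lemma~\ref{lem:vanish}, the projections of $\alpha$ onto $\KK^{n,\ell}$ vanish for $\ell\leq m$, and $\KK^{n+2,m}=\{0\}$. Proposition~\ref{prop:HR} gives
\begin{equation}\label{eq:sign}
I(\alpha,\alpha)=(-1)^{m+1}\norm\eta^2,
\end{equation}
where $\eta$ is the projection of $\alpha$ onto $\KK^{n,m+1}$.

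\emph{Step 3: the value of $I(\alpha,\alpha)$.} For small $\epsilon>0$, let $\zeta_\epsilon$ be smooth and nonincreasing, equal to $1$ on $[0,1-2\epsilon]$ and to $0$ on $[1-\epsilon,\infty)$. Extended by zero, the form $\zeta_\epsilon(\abs w^2)Q(\chi\beta,\alpha)$ has Schwartz coefficients on $\C^n$. By~\eqref{eq:leibniz} and Stokes' theorem,
\[
\int_X\zeta_\epsilon(\abs w^2)\,Q(\alpha,\alpha)=-\int_Xd\big(\zeta_\epsilon(\abs w^2)\big)\wedge Q(\beta,D\beta).
\]
By~\eqref{eq:gram},
\[
Q(\beta,D\beta)=\sum_{j=0}^m\frac{m!}{(m-j)!}\,\ol w^{\,j}\delta^{m-j}\,Q(u_{m-j},u_{m+1})\;\Omega\wedge\ol{dz}.
\]
This form has type $(n-1,n)$, so only the part $\ol w\,\zeta_\epsilon'(\abs w^2)\,dw$ of the differential contributes. Using $dw\wedge\Omega=dz$, $\mi^{n^2}dz\wedge\ol{dz}=2^nd\lambda$, \eqref{eq:gram} and Lemma~\ref{lem:push}, we find that $\mi^{n^2}\int_X\zeta_\epsilon(\abs w^2)Q(\alpha,\alpha)$ equals
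\[
2^n\sum_{j=0}^m\frac{m!}{(m-j)!}\int_\D\ol w^{\,j+1}\delta^{m-j}\,\partial_w^{m-j}\partial_{\ol w}^{m+1}f(w)\,\big(-\zeta_\epsilon'(\abs w^2)\big)\,d\lambda(w).
\]
The positive measures $-\zeta_\epsilon'(\abs w^2)d\lambda$ have mass $\pi$ and concentrate on the unit circle as $\epsilon\to0$. Near that circle $f$ is smooth and $\delta$ tends to zero, so only the term $j=m$ survives. Since $\partial_{\ol w}^{m+1}f=w^{m+1}\rho^{(m+1)}(\abs w^2)$, we obtain
\[
I(\alpha,\alpha)=2^n\pi\,m!\,\rho^{(m+1)}(1).
\]
Together with~\eqref{eq:sign}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $P$ by $P/\sqrt x$, where $x>0$, replaces the function $\rho$ in~\eqref{eq:rho} by a positive multiple of $\rho(x\,\cdot)$. As $m\geq1$ was arbitrary, Proposition~\ref{prop:key} shows that $(-1)^k\rho^{(k)}(x)\geq0$ for all $x>0$ and $k\geq2$. In particular, $\rho$ is convex. It is also nonnegative and integrable on $[1,\infty)$, hence nonincreasing. So $\rho$ is completely monotone.

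If $F=P(Z_1,\dots,Z_n)$ with $P$ nondegenerate and $G=R(Z_1,\dots,Z_n)$, then the density of $F$ under $\abs G^2d\PP$ is $\pi^{-n}\abs w^{2a}\rho(\abs w^2)$, and (ii) follows from Lemma~\ref{lem:mix}. In general, choose pairs $(F_N,G_N)$ of this kind with $\E\abs{G_N}^2=1$ which converge to $(F,G)$ in $L^2$. Then $\E[\abs{G_N}^2\varphi(F_N)]\to\E[\abs G^2\varphi(F)]$ for all bounded continuous $\varphi$, and (ii) follows because $\MM_a$ is closed.

Taking $G=1$ gives the representation in (i). The variable $V$ is positive because $\PP(F=0)=0$, and its law is determined by~\eqref{eq:cf}.
\end{proof}

We turn to Gaussian approximation. The distances $d_{TV}(F,Z)$ and $d_W(F,Z)$ are the suprema of $\abs{\E\varphi(F)-\E\varphi(Z)}$ over indicator functions of Borel sets and over $1$-Lipschitz functions $\varphi$, respectively.

\begin{theorem}\label{thm:approx}
Let $p\geq1$ and $F\in\HH_{p,0}$ with $\E\abs F^2=1$, and put $\varepsilon(F)=1-\frac2{\sqrt\pi}\E\abs F$. Then $0\leq\varepsilon(F)\leq\frac14(\E\abs F^4-2)$ and
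\begin{align*}
\tfrac12\,\varepsilon(F)&\leq d_{TV}(F,Z)\leq12\,\varepsilon(F),\\
\tfrac{\sqrt\pi}2\,\varepsilon(F)&\leq d_W(F,Z)\leq8\,\varepsilon(F).
\end{align*}
\end{theorem}

\begin{remark}
For fixed $p$, and along a sequence converging in law to $Z$, it is shown in \cite[Theorem 1.1]{CCL26} that both distances are eventually comparable to $\E\abs F^4-2$, with constants that may depend on $p$. The linear dependence on the fourth moment above is therefore optimal. Theorem~\ref{thm:approx} holds for each single $F$ and is uniform in $p$, but, unlike~\cite{CCL26}, it does not cover $\HH_{p,q}$ with $p,q\geq1$. The inequality $\varepsilon(F)\geq0$ is due to Galatan~\cite{Gal26}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We have $\E V=1$ and $\E\abs Z=\sqrt\pi/2$. Hence
\[
2\varepsilon(F)=\E(\sqrt V-1)^2\leq\E(V-1)^2=\tfrac12(\E\abs F^4-2).
\]
The lower bound for $d_W$ follows by taking $\varphi(w)=\abs w$. The function $\varphi(w)=\me^{-\abs w^2}$ takes values in $[0,1]$ and gives
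\[
d_{TV}(F,Z)\geq\E\Big[\frac1{1+V}-\frac12+\frac{V-1}4\Big]=\E\frac{(V-1)^2}{4(1+V)}\geq\frac14\E(\sqrt V-1)^2 .
\]

For the upper bounds, put $\Psi(v)=\E\varphi(\sqrt vZ)$ and $\Psi_2(v)=\Psi(v)-\Psi(1)-\Psi'(1)(v-1)$, so that $\E\varphi(F)-\E\varphi(Z)=\E\Psi_2(V)$. Differentiating the Gaussian density in $v$ yields
\begin{align*}
\Psi'(v)&=v^{-1}\,\E\big[\varphi(\sqrt vZ)(\abs Z^2-1)\big],\\
\Psi''(v)&=v^{-2}\,\E\big[\varphi(\sqrt vZ)(\abs Z^4-4\abs Z^2+2)\big].
\end{align*}
The two polynomials in $\abs Z^2$ are centered and have $L^2$ norms $1$ and $2$. If $\varphi$ is $1$-Lipschitz, we subtract $\varphi(0)$ and get $\abs{\Psi''(v)}\leq2v^{-3/2}$. This bound is the second derivative of $4(\sqrt v-1)^2$, so $\abs{\Psi_2(v)}\leq4(\sqrt v-1)^2$.

If $\varphi$ is an indicator function, we subtract $1/2$ and get $\abs{\Psi'(1)}\leq1/2$ and $\abs{\Psi''(v)}\leq v^{-2}$. For $v\geq1/4$, the latter is at most $2v^{-3/2}$, and again $\abs{\Psi_2(v)}\leq4(\sqrt v-1)^2$. For $v<1/4$, we have $\abs{\Psi_2(v)}\leq3/2\leq6(\sqrt v-1)^2$. Taking expectations completes the proof.
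\end{proof}

The exponents $1$, $2$ and $4$ play no special role. For $r\neq0$ we write $\norm F_r=(\E\abs F^r)^{1/r}$, which is read as zero if $r<0$ and the expectation is infinite.

\begin{corollary}\label{cor:moments}
Let $-2<r<s$ be nonzero real numbers.
\begin{enumerate}[(i)]
\item For all $p\geq1$ and all nonzero $F\in\HH_{p,0}$,
\[
\norm F_r\leq\frac{\Gamma(1+r/2)^{1/r}}{\Gamma(1+s/2)^{1/s}}\,\norm F_s ,
\]
and the constant is optimal for every $p$.
\item Let $F_N\in\HH_{p_N,0}$ be nonzero, with arbitrary orders $p_N\geq1$. If $\E\abs{F_N}^r\to\E\abs Z^r$ and $\E\abs{F_N}^s\to\E\abs Z^s$, then $d_{TV}(F_N,Z)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\E\abs F^r=\Gamma(1+r/2)\,\E V^{r/2}$, so the inequality in (i) reads $\norm{\sqrt V}_r\leq\norm{\sqrt V}_s$. For optimality, let $F$ be $N^{-1/2}$ times a sum of $N$ independent copies of $Z_1\cdots Z_p$. Then $V$ is an average of $N$ independent copies of $\abs{Z_2\cdots Z_p}^2$ and tends to $1$ in probability. By convexity, $\E V^t$ stays bounded for every $t\in(-1,0)\cup(1,\infty)$. Hence $\E V^{r/2}$ and $\E V^{s/2}$ tend to $1$.

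For (ii), the function $\Phi(y)=(y^s-1)/s-(y^r-1)/r$ vanishes at $1$, decreases strictly on $(0,1]$ and increases strictly on $[1,\infty)$. The assumption gives $\E\Phi(\sqrt{V_N})\to0$, so $V_N\to1$ in probability. It remains to note that $v\mapsto d_{TV}(\sqrt vZ,Z)$ is bounded and tends to zero as $v\to1$.
\end{proof}

\begin{remark}
When one exponent equals $2$ and the other is at least $1$, the inequality in (i) is a special case of \cite[Section 5]{Gal26}. Theorem~\ref{thm:main} also shows that $\E\abs F^{2k}/k!=\E V^k$, $k\geq0$, is a Stieltjes moment sequence. In particular, for $k\geq1$,
\[
\E\abs F^{2k+2}\;\E\abs F^{2k-2}\geq\frac{k+1}k\,\big(\E\abs F^{2k}\big)^2 .
\]
\end{remark}

As Theorem~\ref{thm:main} holds in any number of variables, it extends to weighted homogeneous polynomials, which need not belong to a single chaos.

\begin{corollary}\label{cor:weighted}
Let $d_1,\dots,d_n$ and $p$ be positive integers, and let $P\in\C[z_1,\dots,z_n]$ satisfy $P(t^{d_1}z_1,\dots,t^{d_n}z_n)=t^pP(z)$ for all $t\in\C$. Then $P(Z_1,\dots,Z_n)$ is a Gaussian mixture.
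\end{corollary}

\begin{proof}
Let $Z_{c,i}$ be independent copies of $Z$ and $Y_{c,N}=(N\,d_c!)^{-1/2}\sum_{i=1}^NZ_{c,i}^{d_c}$. Then $P(Y_{1,N},\dots,Y_{n,N})$ is a homogeneous polynomial of degree $p$ in the $Z_{c,i}$. By the central limit theorem, it converges in law to $P(Z_1,\dots,Z_n)$. Now apply Theorem~\ref{thm:main} and Lemma~\ref{lem:mix}.
\end{proof}

\begin{example}[Holomorphic multiplicative chaos]
For $\vartheta>0$, define $c_p$ by
\[
\sum_{p\geq0}c_pt^p=\exp\Big(\sqrt\vartheta\sum_{k\geq1}\frac{Z_k}{\sqrt k}\,t^k\Big).
\]
For $\vartheta\leq1$, it is shown in~\cite{NPS23,NPSV25,AN25} that $c_p$, suitably normalized, converges in law to a Gaussian mixture as $p\to\infty$. By Corollary~\ref{cor:weighted} with $d_k=k$, the variable $c_p$ is itself a Gaussian mixture, for every $p\geq1$ and every $\vartheta>0$.
\end{example}

We close by showing that several natural extensions of Theorem~\ref{thm:main} are false.

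\begin{remark}\hfill
\begin{enumerate}[(i)]
\item For $p,q\geq1$, the variable $H_{p,q}(Z_1)\in\HH_{p,q}$ is not a Gaussian mixture. If $p=q$, it is real valued. Otherwise we may assume $p>q$. Then $\abs{H_{p,q}(z)}^2=x^{p-q}\big(q!\,L_q^{(p-q)}(x)\big)^2$, where $x=\abs z^2$ and $L_q^{(p-q)}$ is a Laguerre polynomial. This function of $x$ vanishes at $0$ and at a positive point, so it has a positive local maximum. The density of $\abs{H_{p,q}(Z_1)}^2$ is unbounded near this value, whereas for a mixture it would be continuous on $(0,\infty)$.
\item Homogeneity cannot be dropped. For $F=Z_1+Z_1^2$ we have $\E[F^2\ol F]=2$, so the law of $F$ is not even rotation invariant.
\item The vector $Y=(Z_jZ_k)_{1\leq j,k\leq3}$ is not a mixture of centered circularly symmetric Gaussian vectors, although every linear combination of its components is a Gaussian mixture. Indeed, $Y$ takes values in the symmetric matrices of rank at most one, and this closed set contains no complex subspace of dimension two. The Gaussian laws in a mixture would thus be carried by complex lines, and $\sum_{j,k}\abs{Y_{jk}}^2=(\sum_j\abs{Z_j}^2)^2$ would have a nonincreasing density. Its density is $\frac14\sqrt x\,\me^{-\sqrt x}$.
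\item The index $a$ in Theorem~\ref{thm:main}(ii) cannot be lowered. For $F=Z_1^p$ and $G=Z_1^q/\sqrt{q!}$, the density of $F$ under $\abs G^2d\PP$ is proportional to $\abs w^{2(q+1)/p-2}\exp(-\abs w^{2/p})$. If this law belongs to $\MM_b$, then the density divided by $\abs w^{2b}$ is nonincreasing in $\abs w$. This forces $b\geq(q+1)/p-1$, and hence $b\geq\lfloor q/p\rfloor$.
\end{enumerate}
\end{remark}

\end{document}
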